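# The Price of Unknown Temptation: Minimax Regret for Enrichment-Maximizing Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

Anwar, Dhillon and Schoenebeck showed how to maximize the enrichment that a tempted user consumes when the platform knows how enriching and how tempting every item is. We determine the cost of knowing neither. A user receives menus of at most $k$ out of $n$ items for $T$ rounds. She consumes each item at most once and may instead take an i.i.d. outside option. Her temptation is fixed but arbitrary. Enrichment is linear in $d$ known features, and ratings are noisy but unbiased. The platform also receives unbiased reports of outside enrichment, for which the mean suffices if outside enrichment is independent of outside appeal. For $n\ge4T$, the minimax regret against the fully informed recommender is, up to factors polylogarithmic in $nT$,
$$\min\{T,\ \zeta T+T^{2/3}+\sqrt{dT}+n/k\}.$$
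Here $\zeta$ is a known bound on an explicit index of how much tempting items can crowd out good outside options. The upper bound is attained in polynomial time, without estimating the temptation of any item. Every outside distribution with positive index forces linear regret. This identifies exactly the distributions under which a platform can do without a model of temptation.

## 1 Introduction

What people click on and what they are glad to have consumed often differ, so a recommender trained on engagement can leave its users worse off [14]. Anwar, Dhillon and Schoenebeck [2] model this gap by giving each item an *enrichment* and a *temptation*. The user chooses according to a mixture of the two, and the platform competes with whatever else she could be doing. They prove that a greedy recommender maximizes consumed enrichment under perfect information.

For a platform without that information, they propose a low-rank estimator and evaluate it in simulation. Their discussion raises three questions:

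1. How close can a platform that must learn come to the perfect-information optimum?
2. Large menus gather information but expose the user to more temptation. How severe is this trade-off?
3. Which assumptions about outside options are really needed?

We answer these questions for arbitrary temptation, assuming that item features are known and that ratings measure enrichment without bias.

### 1.1 Unknown Temptation

Temptation looks expensive to learn. A catalog has $n$ unrelated temptation values, and an item disappears at the moment the user reveals that she wants it. However, the user can do the sorting herself. Given a menu of equally enriching items, she points to the one most likely to beat her outside option.

**Our first contribution is a recommender with regret $O(\zeta T)+\tilde O(T^{2/3}+\sqrt{dT}+n/k)$ against the perfect-information optimum (Theorem 1).** It assumes nothing about the values of temptation, and it needs an upper bound $\zeta$ on the index introduced below.

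**Our second contribution is to show that the last three terms are necessary when $n\ge4T$, up to the trivial cap $T$ (Theorem 2).** They are the costs of learning how often the user stays, learning what enriches her, and having a short menu. These costs add rather than multiply.

### 1.2 Outside Options

Letting the user select the most tempting item is safe only if a more tempting item does not displace a better outside activity. Let $U$ and $C$ be the enrichment and the choice score of the outside option. The estimator of [2] assumes that they are independent. We define a *crowding-out index*, which vanishes exactly when
$$\mathbb E[U\mid C\le c]\ \text{ is nonincreasing in } c.$$

**Our third contribution is to show that every outside distribution with index $\zeta>0$ forces regret $\Omega(\zeta T)$, once $n\ge2T$ and $T\ge1/\zeta$ (Theorem 3).** This holds even if the distribution and all enrichments are known and menus are unrestricted.

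### 1.3 Learning from Data

Work on value-aware recommendation has studied how to weight behavioral signals [17] and how to infer utility from return visits [1]. Bresler et al. [8] study online recommendation without repeat consumption, but with no distinction between choice and value. We know of no earlier regret bound for the model of [2].

The closest guarantees concern assortments. Chen et al. [9] obtain $O(\sqrt T)$ regret, independent of $n$, by searching over revenue thresholds. They assume logit choice, known revenues and unlimited inventory. Aznag et al. [5] allow finite inventory under logit choice and obtain $\tilde O(n+\sqrt{nT})$, which is vacuous when $n\ge T$. In our setting each item has one unit, its value is unknown, and the outside score has no parametric form.

We use several existing ideas:

- Restricting a biased chooser by a quality threshold is standard in delegation [3, 13].
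- The exponent $2/3$ and the near-equal-revenue construction behind it come from posted pricing [15]. See [6] for limited supply.
- Our window test follows work on decaying bandits [12, 18].
- The levels that keep ratings independent of the design follow Auer [4] and Chu et al. [10].
- Learning a threshold from a sample follows Devanur and Hayes [11].
- Lemma 1 is a form of compensated coupling [19].

The main difficulty is that learning enrichment keeps regrouping the items, which invalidates what has been learned about each group's appeal. We avoid this by fixing a target value and learning enrichment one level of accuracy at a time. The target is unknown, but it suffices to locate its *rank* in the catalog up to a constant factor. Small random sub-catalogs can do that cheaply.

## 2 Behavioral Model

We consider one user in the model of [2]. Item $i\in\{1,\dots,n\}$ has enrichment $u_i\in[0,1]$, temptation $v_i\in\mathbb R$, and **choice score**
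$$c_i=\lambda^Cu_i+(1-\lambda^C)v_i,\qquad \lambda^C\in[0,1).$$
Temptation is unrestricted, so the scores are arbitrary real numbers. Each of the $T$ rounds has two stages.

1. **Recommendation stage.** The platform offers a menu of at most $k$ unconsumed items, where $1\le k\le n$. The menu may be empty. Its *top item* is the one with the highest score, with ties broken by index.
2. **Consumption stage.** An outside option with score $C$ and enrichment $U\in[0,1]$ is drawn from a fixed joint distribution, independently of the past. The user consumes the top item $i$ if $c_i\ge C$. Otherwise she takes the outside option.

Write $\mu=\mathbb E[U]$ and $p_i=\Pr[C\le c_i]$. The **value** of a round whose top item has enrichment $u$ and score $c$ is
$$V(u,c)=\mu+\mathbb E\big[(u-U)\mathbf 1\{C\le c\}\big]\in[0,1].$$
Let $V_i=V(u_i,c_i)$, and note that $V_i-\mu\le p_i$. An empty menu has value $\mu$.

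**User feedback.** The platform sees which item, if any, is consumed. It has two further sources of information.

1. *Ratings.* We assume $u_i=\theta^\top x_i$, with known $x_i\in\mathbb R^d$ and unknown $\theta$, both of norm at most $\sqrt d$. The norm bound can always be arranged by taking a maximum-volume set of items as the basis. A consumed item is rated $u_i$ plus fresh, independent, mean-zero, 1-sub-Gaussian noise. This is a noisy version of the case $\lambda^F=1$ used for the MovieLens study in [2].
2. *Outside reports.* Each outside option comes with a number $Z\in[0,1]$ satisfying $\mathbb E[Z\mid C]=\mathbb E[U\mid C]$. The platform sees $Z$ only if that option is taken. Under the assumptions of [2], that $U$ is independent of $C$ and $\mu$ is known, we can set $Z=\mu$. No reports are then needed.

**Crowding out.** The index of the outside distribution is
$$\zeta^*=\sup_{u\in[0,1],\ c\le c'}\Big(V(u,c)-\max\{\mu,V(u,c')\}\Big)^+.$$
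It is the most value that can be lost by making an item more tempting, given that the platform may always recommend nothing.

Put $m(c)=\mathbb E[U\mid C\le c]$ wherever it is defined, so that $V(u,c)-\mu=\Pr[C\le c]\,(u-m(c))$. If $m$ is nonincreasing, this expression is nondecreasing in $c$ once it is positive, so $\zeta^*=0$. If instead $m(c)<m(c')$ for some $c<c'$, any $u$ between these two numbers gives $V(u,c)>\mu>V(u,c')$. Hence **$\zeta^*=0$ if and only if $m$ is nonincreasing.** In particular, $\zeta^*=0$ under independence.

## 3 Recommender Design

Let $\mathrm{OPT}$ be the largest expected total enrichment, on and off the platform, of a policy that knows all items and the outside distribution. The **regret** of a recommender is $\mathrm{OPT}$ minus its own expected total enrichment.

**Theorem 1.** *In the model of Section 2, there is a polynomial-time recommender that is given only $T$, $k$, the features and a number $\zeta\ge\zeta^*$, and has regret*
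$$O\Big(\zeta T+\big(T^{2/3}+\sqrt{dT}+n/k\big)\log^5(2nT)\Big).$$
*The implied constant is universal.*

We first express regret in a form that accounts for depletion. Give each item its own i.i.d. stream of outside options, used in the rounds in which that item is on top. Empty menus have a further stream. This does not change the distribution of play.

Let $N_i$ be the position of the first option that item $i$ beats, so $N_i$ is geometric with parameter $p_i$. Item $i$ owns $N_i$ **tickets** of value $V_i$. The empty menu owns infinitely many tickets of value $\mu$. Each round spends one ticket. Let $V^{(t)}$ be the value spent in round $t$, and let $\tau_t$ be the $(T-t+1)$-th largest value among the tickets remaining before that round.

**Lemma 1.** *The regret of any policy equals $\mathbb E\sum_t(\tau_t-V^{(t)})^+$.*

*Proof.* Given the past and the menu, the expected enrichment in round $t$ is $V^{(t)}$. Let $W_t$ be the sum of the $T-t+1$ largest remaining tickets. Then $W_t-W_{t+1}=\max\{V^{(t)},\tau_t\}$, so
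$$W_1-\sum_tV^{(t)}=\sum_t(\tau_t-V^{(t)})^+.$$
The informed policy that always spends a largest ticket makes the right side zero. Therefore $\mathrm{OPT}=\mathbb E[W_1]$. ∎

This recovers the greedy theorem of [2]. It also shows that greed is more than we need. With $H$ rounds left, *any* of the $H$ best tickets can be spent without loss.

*Proof sketch of Theorem 1.* A subroutine spends tickets worth about a given target $\gamma$ or more, until few remain. Running it on a random sub-catalog tests whether the whole catalog has many such tickets. A search with these tests finds a target that is high enough to be nearly lossless and low enough to fill a constant fraction of the remaining rounds. This is repeated $O(\log T)$ times. Appendix A gives the full proof.

**Remark.** One added item can make a menu arbitrarily worse [2]. Our menus limit this danger because their items have similar estimated enrichment, and a kind of menu is abandoned once its observed value falls below the target.

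## 4 Estimation Framework

Set $\ell=10\ln(2nT)$ and $\Lambda=c_0\ell^4$, where $c_0$ is a sufficiently large universal constant.

### 4.1 Spending Tickets Above a Target

Each item carries a **label**, which is an upper estimate of its enrichment. A **run** is a block of consecutive rounds that use either empty menus or items with one label $y$. In each round we record $Y_t=y$ if an item is consumed, and $Y_t=Z$ otherwise. The run **fails** as soon as, for some $s$, its last $s$ rounds satisfy
$$\sum(Y_t-\gamma)<-\sqrt{\ell s}.$$

**Algorithm 1: Sweep$(\mathcal N,\gamma,\varepsilon,B)$.** The call stops as soon as it has used $B$ rounds, and is then *exhausted*. If it ends earlier, it is *finished*.

1. Run the empty menu until the run fails.
2. Put $J=\lceil\log_2(8/\varepsilon)\rceil$, and give every item of $\mathcal N$ the label 1.
3. For each level $j=0,\dots,J$:
   - Set $A=I/d$. An item is *open* if $j=J$ or if $\|x_i\|_{A^{-1}}>\kappa_j:=2^{-j}/(8\sqrt\ell)$.
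   - For each label $y$ in turn, perform one run. Its *pool* consists of the items with label $y$ that are currently open, unconsumed and not discarded. In each round, offer $k$ uniformly random items of the pool, or the whole pool if it is smaller. When item $i$ is consumed, add $x_ix_i^\top$ to $A$.
   - End the run when the pool is empty or the run fails. If it fails, discard the pool for the rest of this call.
   - If $j<J$, after all runs compute $\hat\theta=A^{-1}\sum_i x_ir_i$ from the ratings $r_i$ collected at this level. Relabel each surviving item by rounding $\hat\theta^\top x_i+2^{-j-2}$ up to a multiple of $2^{-j-1}$ and clipping to $[0,1]$.

### 4.2 Finding the Target

**Algorithm 2.** Repeat the following *phase*, where $H$ is the number of rounds left when the phase starts.

1. Put
$$\varepsilon_H=16\zeta+\Lambda\Big(H^{-1/3}+\sqrt{d/H}+\frac n{kH}\Big).$$
If $\varepsilon_H\ge1$, recommend nothing in all remaining rounds.
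2. Set $lo=0$ and $hi=1$. While $w:=hi-lo>8\varepsilon_H$, perform a *test*:
   - Put $\gamma=(lo+hi)/2$, $\varepsilon=w/8$, $B=\lceil\Lambda(\varepsilon^{-3}+d\varepsilon^{-2})\rceil$ and $q=4B/H$.
   - Form $\mathcal N$ by including each unconsumed item independently with probability $q$, and call Sweep$(\mathcal N,\gamma,\varepsilon,B)$.
   - If the call is exhausted, increase $lo$ by $w/4$. Otherwise decrease $hi$ by $w/4$.
3. Call Sweep on all unconsumed items, with $\gamma=lo-\varepsilon_H$, $\varepsilon=\varepsilon_H$ and $B=\lfloor H/64\rfloor$.

## 5 Limits of Learning

**Theorem 2.** *Let $n\ge4T$, $1\le k\le n$ and $d\ge1$. Suppose the platform knows that $U=Z=0$ and that $C$ is uniform on $[0,1]$, and let the rating noise be standard normal. Every recommender has regret*
$$\Omega\big(\min\{T,\ T^{2/3}+\sqrt{dT}+n/k\}\big)$$
*on some instance.*

*Proof sketch.* For the first two terms, we divide the catalog into groups of nearly equal value. Each group runs out before it can be evaluated. For the third, we hide attractive items among unattractive ones, too sparsely for $k$ slots to find them profitably. See Appendix B.

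**Theorem 3.** *Fix any outside distribution with $\zeta^*>0$, and let $T\ge1/\zeta^*$, $n\ge2T$ and $1\le k\le n$. Every recommender has regret $\Omega(\zeta^*T)$ on some instance with $d=1$, even if it knows the distribution and every enrichment. The constant is universal.*

*Proof sketch.* We hide mildly tempting items among equally enriching items that are too tempting. The user's choice now selects the wrong kind, and searching costs more than it returns. See Appendix C.

**Corollary.** *For $n\ge4T$ and $\zeta\in[0,1]$, the minimax regret over all instances of Section 2 with $\zeta^*\le\zeta$ is*
$$\min\{T,\ \zeta T+T^{2/3}+\sqrt{dT}+n/k\},$$
*up to factors polylogarithmic in $nT$.*

*Proof.* Regret never exceeds $T$, so Theorem 1 gives the upper bound. For the lower bound, let $C$ be uniform on $\{0,1\}$ and $U=\zeta C$. Then $\zeta^*=\max_u\{u/2-(u-\zeta/2)^+\}=\zeta/4$. Apply Theorem 3 if $\zeta T\ge4$, and Theorem 2 in all cases. ∎

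## 6 Implications for Design

Fix $d$ and the outside distribution, allow unrestricted menus, and let $n\ge2T$ grow polynomially in $T$. By Theorems 1 and 3, regret $o(T)$ against arbitrary temptation is possible exactly when $\mathbb E[U\mid C\le c]$ is nonincreasing.

When this condition holds, large menus are a remedy for ignorance about temptation. Menus of size $n/T^{2/3}$ already attain the optimal rate, and much shorter menus cannot. The platform can concentrate its modeling effort on enrichment.

The condition is a real restriction. For integrable $C$,
$$\mathrm{Cov}(U,C)=\int\Pr[C\le c]\,(\mu-m(c))\,dc.$$
A nonincreasing $m$ satisfies $m\ge\mu$, so positive correlation forces $\zeta^*>0$. This happens, for example, when outside enrichment is nonconstant and independent of outside *temptation*, and $\lambda^C>0$. For such a user, vanishing average regret requires prior information about temptation.

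## 7 Conclusion and Future Work

We determined the minimax regret of maximizing consumed enrichment under arbitrary temptation, for catalogs of size at least $4T$ and up to logarithmic factors. We also identified the property of outside options that decides whether this regret can be sublinear.

The results are theoretical, and we have not optimized constants or logarithms. They require known features, unbiased ratings, unbiased information about outside enrichment, scores that are constant over time, and a known bound on $\zeta^*$. Removing the last requirement and finding the exact rate for smaller catalogs remain open. It would also be useful to know how much shared structure across users is needed to remove the terms $n/k$ and $\zeta T$.

## References

1. A. Agarwal, N. Usunier, A. Lazaric, M. Nickel. System-2 recommenders. FAccT 2024.
2. M. S. Anwar, P. S. Dhillon, G. Schoenebeck. Recommendation and temptation. RecSys 2025. arXiv:2412.10595.
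3. M. Armstrong, J. Vickers. A model of delegated project choice. Econometrica, 2010.
4. P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
5. A. Aznag, V. Goyal, N. Perivier. MNL-bandit with knapsacks: a near-optimal algorithm. arXiv:2106.01135.
6. M. Babaioff, S. Dughmi, R. Kleinberg, A. Slivkins. Dynamic pricing with limited supply. EC 2012.
7. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford, 2013.
8. G. Bresler, G. Chen, D. Shah. A latent source model for online collaborative filtering. NeurIPS 2014.
9. X. Chen, Y. Wang, Y. Zhou. An optimal policy for dynamic assortment planning under uncapacitated multinomial logit models. arXiv:1805.04785.
10. W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS 2011.
11. N. Devanur, T. Hayes. The AdWords problem: online keyword matching with budgeted bidders under random permutations. EC 2009.
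12. H. Heidari, M. Kearns, A. Roth. Tight policy regret bounds for improving and decaying bandits. IJCAI 2016.
13. J. Kleinberg, R. Kleinberg. Delegated search approximates efficient search. EC 2018.
14. J. Kleinberg, S. Mullainathan, M. Raghavan. The challenge of understanding what users want. EC 2022.
15. R. Kleinberg, T. Leighton. The value of knowing a demand curve. FOCS 2003.
16. T. Lattimore, C. Szepesvári. *Bandit Algorithms.* Cambridge, 2020.
17. S. Milli, E. Pierson, N. Garg. Choosing the right weights: balancing value, strategy, and noise in recommender systems. 2023.
18. J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, M. Valko. Rotting bandits are no harder than stochastic ones. AISTATS 2019.
19. A. Vera, S. Banerjee. The Bayesian prophet: a low-regret framework for online decision making. Management Science, 2021.

## Appendix A: Proof of Theorem 1

We use standard concentration inequalities [7]. Every call to Sweep has $\gamma\le1$ and $\varepsilon_H\le\varepsilon<1$. It follows that $d\le T$, $2^J\le16/\varepsilon$ and $J+1\le\ell$.

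Within a phase, the budgets of the tests grow geometrically. Their sum is deterministically at most
$$O\big(\Lambda(\varepsilon_H^{-3}+d\varepsilon_H^{-2})\big)=O(H/\Lambda)\le H/64.\tag{1}$$
In particular $q\le1$, and a phase with $\varepsilon_H<1$ uses at most $H/32$ rounds.

### A.1 The good event

In a round with label $y$ and top item $i$, let $p^{(t)}=p_i$ and $\nu_t=V(y,c_i)$. For an empty menu, let $p^{(t)}=0$, $\nu_t=\mu$ and $Y_t=Z$. Then $\nu_t$ is the conditional expectation of $Y_t\in[0,1]$ given the past and the menu.

In a run with label $y$, call item $i$ **live** if $V(y,c)\ge\gamma+\zeta$ for some $c\le c_i$. If the menu contains a live item, its top item is live. Let $n_y$ be the number of items with label $y$ at the start of the level, and put $M_y=\ell n_y/k$.

We require five events.

**(E1)** *Every item with $p_i>0$ has $p_iN_i\le\ell$.*

For each item this fails with probability at most $e^{1-\ell}$.

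**(E2)** *For every interval $\mathcal I$ of rounds, in which $X_{\mathcal I}$ items are consumed,*
$$\Big|\sum_{t\in\mathcal I}(Y_t-\nu_t)\Big|\le\sqrt{\ell|\mathcal I|},\qquad\sum_{t\in\mathcal I}p^{(t)}\le2X_{\mathcal I}+2\ell.$$

The first bound is Azuma–Hoeffding. The second follows from Markov's inequality, since $\exp\big((1-e^{-1})\sum p^{(t)}-X_{\mathcal I}\big)$ is a supermartingale as the interval grows.

**(E3)** *Every computed $\hat\theta$ satisfies $|\hat\theta^\top x_i-u_i|\le2\sqrt\ell\,\|x_i\|_{A^{-1}}$ for all $i$.*

Decisions within a level do not use that level's ratings. So, given the items consumed at the level, their rating noises are independent. The noise in $\hat\theta^\top x_i$ is therefore sub-Gaussian with variance proxy at most $\|x_i\|_{A^{-1}}^2$. The bias is $|x_i^\top A^{-1}\theta|/d\le\|x_i\|_{A^{-1}}$. Since $1+\sqrt{2\ell}\le2\sqrt\ell$, each bound fails with probability at most $2e^{-\ell}$.

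**(E4)** *Whenever a pool contains more than $M_y$ live items, the menu contains one.*

The pool has at most $n_y$ items, so a random menu misses them all with probability at most $e^{-kM_y/n_y}=e^{-\ell}$.

**(E5)** *At the start of every test, $|\mathcal N|\le2qn+3\ell$, and:*

- *(i) If $\mu\le\gamma-2\varepsilon$ and at most $H/16$ remaining tickets have value at least $\gamma-\varepsilon$, then $\mathcal N$ owns at most $B/2$ of them.*
- *(ii) If $\mu<\gamma$ and at least $3H/8$ remaining tickets have value at least $\gamma+\varepsilon$, then $\mathcal N$ owns at least $5B/4$ of them.*

The size bound is Bernstein's inequality. For (i) and (ii), condition on the history and on all $N_i$, and assume (E1). Each item involved has $p_i\ge V_i-\mu\ge\varepsilon$, so it owns at most $\ell/\varepsilon$ tickets. The expected number sampled is at most $B/4$ in (i) and at least $3B/2$ in (ii). Chernoff's bound gives failure probability at most $\exp(-\varepsilon B/(48\ell))\le e^{-\ell}$, because $\varepsilon B\ge\Lambda$.

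Each call uses at least one round, so there are at most $T$ calls. A union bound shows that (E1)–(E5) hold together with probability $1-O(1/T)$. By Lemma 1, their failure contributes $O(1)$ to the regret. We assume them from now on.

### A.2 One sweep

**Lemma 2.** *There is a universal constant $c_1$ such that, with*
$$\Delta=c_1\Big(\sqrt{\ell B/\varepsilon}+d\ell^2/\varepsilon+\ell^3|\mathcal N|/k\Big),$$
*every call satisfies the following.*

*(a) Summed over its rounds, $\sum_t(\gamma-V^{(t)})^+\le\varepsilon B/4+\zeta B+\Delta$.*

*(b) If it finishes, then $\mu<\gamma$, and $\mathcal N$ owns at most $\Delta/\varepsilon$ remaining tickets of value at least $\gamma+\varepsilon$.*

*Proof.* **Labels.** An item that survives level $j<J$ is no longer open, because pools are emptied or discarded and $A$ only grows. By (E3), its estimate has error at most $2^{-j-2}$. Hence at every level $j$, each label satisfies
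$$0\le y-u_i\le2^{1-j}.\tag{2}$$

**Windows.** Consider a run of $h$ rounds and any final segment of it. The run had not failed before its last round. Apply the failure rule and (E2) to the segment without that round, and add at most 1 for that round. This gives
$$\sum_{t\in\text{segment}}(\gamma-\nu_t)\le2\sqrt{\ell h}+1\le3\sqrt{\ell h}.\tag{3}$$
Conversely, by (E2), a run can fail only if $\nu_t<\gamma$ in one of its rounds.

For the empty-menu run, $\nu_t$ is constant, so (3) gives $\sum(\gamma-\nu_t)^+\le3\sqrt{\ell h}$. If the call goes beyond this run, then $\mu<\gamma$. Assume this for the remaining runs.

**A run with label $y$.** If the top item is live, the definition of $\zeta^*$ gives $\max\{\mu,\nu_t\}\ge\gamma$, and hence $\nu_t\ge\gamma$. If it is not live, then $\nu_t<\gamma+\zeta$.

The pool only shrinks. While it has more than $M_y$ live items, (E4) gives $\nu_t\ge\gamma$. Consider the final segment in which it has at most $M_y$ live items. A live top item $i$ has $\nu_t-\gamma\le\nu_t-\mu\le p_i$, and it is on top at most $N_i$ times. By (E1), on this segment
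$$\sum(\nu_t-\gamma)^+\le\ell M_y+\zeta h.$$
Adding (3), we obtain for the whole run
$$\sum(\gamma-\nu_t)^+\le3\sqrt{\ell h}+\ell M_y+\zeta h.\tag{4}$$
Also, if the run fails, it has entered this final segment. So it discards at most $M_y$ live items.

There are at most $2^{J+2}\le64/\varepsilon$ runs, and their lengths sum to at most $B$. Summed over all runs,
$$\sum M_y\le(J+1)\ell|\mathcal N|/k\le\ell^2|\mathcal N|/k.$$
By (4) and Cauchy–Schwarz,
$$\sum_t(\gamma-\nu_t)^+\le24\sqrt{\ell B/\varepsilon}+\ell^3|\mathcal N|/k+\zeta B.\tag{5}$$

**Overestimation.** By (2), a round at level $j$ has $0\le\nu_t-V^{(t)}\le2^{1-j}p^{(t)}$. Level $J$ therefore contributes at most $\varepsilon B/4$ to $\sum_t(\nu_t-V^{(t)})$.

At a level $j<J$, each consumed item is open, so it multiplies $\det A$ by at least $1+\kappa_j^2$. The trace of $A$ is at most $1+Td$, so the determinant grows by at most a factor $(1+Td)^d$ in total. Thus at most $2d\ell/\kappa_j^2=128d\ell^24^j$ items are consumed at this level. By (E2), these levels contribute at most
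$$\sum_{j<J}2^{1-j}\big(256d\ell^24^j+2\ell\big)=O(d\ell^2/\varepsilon).$$
Together with (5), this proves (a).

**Leftover tickets.** In a finished call, every unconsumed item of $\mathcal N$ has been discarded. Suppose such an item has $V_i\ge\gamma+\varepsilon$. Since $\varepsilon\ge\zeta$ and its label was at least $u_i$, it was live when discarded. There are at most $\ell^2|\mathcal N|/k$ such items. Each has $p_i\ge\varepsilon$, and so owns at most $\ell/\varepsilon$ tickets. This proves (b). ∎

Every call made by Algorithm 2 satisfies $\Delta\le\varepsilon B/16$, if $c_0$ is large enough. Indeed:

- In a test, $\varepsilon^3B\ge\Lambda$, $\varepsilon^2B\ge\Lambda d$ and $\varepsilon\ge\Lambda n/(kH)$. Also $|\mathcal N|\le8Bn/H+3\ell$ by (E5). Hence
$$\frac{\Delta}{\varepsilon B}\le c_1\Big(\sqrt{\ell/\Lambda}+\frac{\ell^2+8\ell^3+3\ell^4}{\Lambda}\Big).$$
- In the final call of a phase, $\varepsilon_H<1$ implies $H\ge\Lambda^3$, so $B\ge H/128$. The definition of $\varepsilon_H$ gives $\varepsilon^3B\ge\Lambda^3/128$, $\varepsilon^2B\ge\Lambda^2d/128$ and $\varepsilon B\ge\Lambda n/(128k)$.

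Since also $\varepsilon\ge16\zeta$, Lemma 2 yields
$$\sum_t(\gamma-V^{(t)})^+\le\tfrac38\varepsilon B,\tag{6}$$
and a finished call leaves at most $B/16$ tickets of value at least $\gamma+\varepsilon$ in $\mathcal N$.

### A.3 One phase

Consider a phase with $\varepsilon_H<1$. At its start, let $a$ and $b$ be the $\lceil H/2\rceil$-th and $\lceil H/16\rceil$-th largest remaining ticket values. Then $\mu\le a\le b$. The phase uses at most $H/32$ rounds, so $\tau_t\le a$ throughout.

**Lemma 3.** *The search maintains $lo\le b$ and $hi\ge a$.*

*Proof.* Both inequalities hold initially.

Suppose a test is exhausted and $b<\gamma-2\varepsilon$. Then $\mu<\gamma-2\varepsilon$, and at most $H/16$ tickets have value at least $\gamma-\varepsilon$. By (E5)(i), the call can spend at most $B/2$ of them. Its other rounds contribute at least $\varepsilon B/2$ to the left side of (6), a contradiction. Hence $b\ge\gamma-2\varepsilon=lo+w/4$.

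Suppose a test finishes and $a>\gamma+\varepsilon$. Lemma 2(b) gives $\mu<\gamma$. By (1), at least $H/2-H/64\ge3H/8$ tickets of value at least $\gamma+\varepsilon$ remained when the test began. By (E5)(ii), $\mathcal N$ owned at least $5B/4$ of them. At least $B/4$ remain afterwards, which exceeds $B/16$, a contradiction. Hence $a\le\gamma+\varepsilon\le hi-w/4$. ∎

In a test, $a-\gamma\le w/2=4\varepsilon$. By (6), the test contributes at most $5\varepsilon B$ to $\sum_t(\tau_t-V^{(t)})^+$. These terms grow geometrically, so all tests together contribute
$$O\big(\Lambda(\varepsilon_H^{-2}+d\varepsilon_H^{-1})\big)=O(\varepsilon_HH).$$
In the final call, $a-\gamma\le hi-lo+\varepsilon_H\le9\varepsilon_H$. It also contributes $O(\varepsilon_HH)$.

The final call is exhausted. Otherwise $\mu<\gamma$, so the top $\lceil H/16\rceil$ tickets at the start of the phase all belong to items. Each has value at least $b\ge lo=\gamma+\varepsilon$. At least $H/32>B/16$ of them remain after the phase, contradicting Lemma 2(b).

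Each phase therefore uses at least $H/128$ rounds. There are $O(\log 2T)$ phases, and their values of $H$ sum to $O(T)$. The terminal step, with $\varepsilon_H\ge1$, loses at most $H\le\varepsilon_HH$. By Lemma 1, the regret is
$$O\Big(1+\sum_{\text{phases}}\varepsilon_HH\Big)=O\Big(\zeta T+\ell^5\big(T^{2/3}+\sqrt{dT}+n/k\big)\Big).$$
All operations are sampling, window sums and linear algebra, so the running time is polynomial. ∎

## Appendix B: Proof of Theorem 2

We give one random instance for each term. A lower bound on average regret holds for some realization, and the largest of the three bounds gives the theorem.

### B.1 The terms $T^{2/3}$ and $\sqrt{dT}$

Take $K\le T$ pairs of groups, each group containing $g=\lceil T/K\rceil$ identical items. This uses at most $4T$ items. All other items have feature vector 0 and score $-1$.

Draw independent uniform signs $\sigma_1,\dots,\sigma_K$. The two groups of pair $r$ have values $v+\eta\sigma_r$ and $v-\eta\sigma_r$. Let $c_2>0$ be a small universal constant. We use two constructions.

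1. *Unknown appeal.* Take $K=\lceil T^{1/3}\rceil$, $v=1/4$ and $\eta=c_2/K$. Group $j\in\{1,\dots,2K\}$ has known enrichment $u^{(j)}=1/2+j/(4K)$, encoded in one feature. Its score, which equals its acceptance probability, is $(1/4\pm\eta)/u^{(j)}\in[1/8,3/4]$. For $c_2<1/32$, scores decrease in $j$ whatever the signs.
2. *Unknown enrichment, for $d\ge2$.* Take $K=\min\{T,\lfloor d/2\rfloor\}$, $v=1/2$ and $\eta=c_2\sqrt{K/T}$. Group $j$ has feature vector $e_j$, enrichment $1/2\pm\eta$ and score 2.

In both constructions $\eta\le c_2\sqrt{K/T}$, and the top item of a menu does not depend on the signs. Call a round a *pull* of pair $r$ if its top item belongs to that pair. Flipping $\sigma_r$ changes the conditional distribution of feedback only in such rounds. The KL divergence is at most $200\eta^2$ per pull, for Bernoulli acceptance in the first construction and a Gaussian rating in the second.

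Let $D=1024g$. Let $X_r$ be the number of pulls of the first group minus the number of pulls of the second, among the first $D$ pulls of pair $r$. Consider the histories under $\sigma_r=\pm1$, stopped at the $D$-th pull. By the chain rule and Pinsker's inequality [16], their total variation distance is at most $10\eta\sqrt D$. This is at most $2^{-13}$ for small $c_2$. Hence
$$\mathbb E[\sigma_rX_r]\le2^{-13}D=g/8.$$

The total number $P_r$ of pulls of the pair is at most its number of tickets. That is a sum of $2g$ geometric variables with parameters at least $1/8$, so $\mathbb E[P_r^2]\le512g^2$. Thus
$$\mathbb E(P_r-D)^+\le\frac{\mathbb E[P_r^2]}{4D}\le g/8.$$

Rounds that pull no pair have value 0. The recommender therefore earns at most $vT+\eta Kg/4\le vT+\eta T/2$.

There are at least $T$ items of value $v+\eta$, so $\mathrm{OPT}\ge(v+\eta)T$. The regret is at least $\eta T/2$. This is $\Omega(T^{2/3})$ in the first construction and $\Omega(\min\{T,\sqrt{dT}\})$ in the second. For $d=1$, the first bound already covers $\sqrt{dT}$.

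### B.2 The term $n/k$

Take $T$ *safe* items with enrichment $1/2$ and score 3. The other $n-T$ items have enrichment 1. Each independently has score 2 with probability $1/(2k)$, in which case we call it *good*, and score $-1$ otherwise. All enrichments are known.

A menu containing a safe item earns $1/2$ and reveals nothing. Any other menu reveals its first good item, if there is one. It also reveals that the earlier items in the menu are not good, or that all are not good if nothing is consumed. Given the history, each unconsumed item of enrichment 1 is therefore good with probability at most $1/(2k)$. So every menu earns at most $1/2$ in expectation.

The informed policy earns $T/2+\frac12\mathbb E\min\{T,X\}$, where $X\sim\mathrm{Bin}(n-T,1/(2k))$. Here $\mathbb EX\ge3n/(8k)\ge3/8$. By the Paley–Zygmund inequality,
$$\Pr[X\ge\mathbb EX/2]\ge\frac{\mathbb EX}{4(1+\mathbb EX)}\ge\frac3{44}.$$
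The regret is therefore $\Omega(\min\{T,n/k\})$. ∎

## Appendix C: Proof of Theorem 3

Choose $u$ and $c<c'$ such that
$$\delta:=V(u,c)-\max\{\mu,V(u,c')\}\ge\zeta^*/2.$$
Let $p=\Pr[C\le c]$, so $p\ge\delta$. Put $v=V(u,c)-\delta/2>\mu$. The function $V(\cdot,c)$ is continuous and $V(0,c)\le\mu$, so $V(u_0,c)=v$ for some $u_0\in[0,u]$.

The catalog has $n-T$ *safe* items with enrichment $u_0$ and score $c$, and $T$ *risky* items with enrichment $u$. An item's single feature is its enrichment. Each risky item is independently *mild*, with score $c$, with probability $\pi=p/4$. Otherwise it is *strong*, with score $c'$.

A round has value $v+\delta/2$ if its top item is mild, at most $v-\delta/2$ if it is strong, and at most $v$ otherwise.

**No recommender earns more than $vT$.** We give the recommender extra information. After it chooses a menu, we scan the risky items of the menu in index order and reveal their types, stopping at the first strong one. This determines the top item. The ordinary feedback therefore reveals nothing more about types, and unrevealed types remain independent with their prior distribution.

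Let $R$ be the number of rounds in which the scan reaches an unrevealed item. Whether a round is of this kind is determined by the past and the menu. In each such round:

- the top item is strong with probability at least $1-\pi$;
- the expected number of newly revealed mild items is at most $\pi/(1-\pi)$.

A mild item can be on top only if it has been revealed, possibly in the current round. Each time it is on top, it is consumed with probability $p$. So the expected number of rounds with a mild top item is at most $\pi\,\mathbb E[R]/((1-\pi)p)$. The expected total enrichment is at most
$$vT+\frac\delta2\,\mathbb E[R]\Big(\frac{\pi}{(1-\pi)p}-(1-\pi)\Big)\le vT,$$
since the first term in parentheses is at most $1/3$ and $1-\pi\ge3/4$.

**The informed policy earns $vT+\Omega(\zeta^*T)$.** It offers the mild items one at a time until they are consumed, and then offers safe items, of which there are at least $T$. It earns $vT+\frac\delta2\mathbb E\min\{T,X\}$, where $X$ is the total number of tickets of mild items. We have
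$$\mathbb EX=\frac{T\pi}{p}=\frac T4,\qquad\mathrm{Var}\,X\le\frac{2T\pi}{p^2}=\frac T{2p}\le\frac T{\zeta^*}\le T^2.$$
The Paley–Zygmund inequality gives $\Pr[X\ge T/8]\ge1/68$. The average regret is at least
$$\frac\delta2\cdot\frac T8\cdot\frac1{68}\ge\frac{\zeta^*T}{2176},$$
and some realization of the types attains this bound. ∎
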